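# The effective dimension of sparse extremes with unknown margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse clustering rests on the idea that the tail of a $d$-dimensional vector is easier to infer when few coordinates are extreme together. We determine how much easier. We consider $n$ independent observations with unknown continuous margins whose extremal clusters have at most $s$ coordinates, with $s\ge3$ fixed. We impose a second-order condition on cumulants, which holds for every max-stable copula with this sparsity. The probability of any given family of clusters, and any given Lipschitz moment of the spectral measure, can then be estimated consistently, uniformly over the model, when $n/d^{(s-2)/(s-1)}\to\infty$. This condition is necessary, already for the normalized extremal coefficient of a max-stable copula. In larger dimensions we find the exact limit of the minimax risk for every symmetric continuous moment, away from the critical dimensions $n^2,n^{3/2},n^{4/3},\dots$. For max-stable copulas without sparsity, the critical dimension for the extremal coefficient lies between $n\log^2n$ and $n\log^4n$.

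*Keywords:* cumulants, high dimension, minimax risk, multivariate extremes, ranks, sparse regular variation

## 1 Introduction

This article asks how many observations are needed to infer the tail dependence of a random vector $\mathbf X\in\mathbb R^d$ when only a few of its coordinates can be extreme together. The margins $F_j$ are continuous and unknown. We set $E_j=-\log F_j(X_j)$ and assume that the standardized vector $\mathbf X^*=(1/E_1,\dots,1/E_d)$ is regularly varying:
$$
\mathbb P\big((|\mathbf X^*|/t,\ \mathbf X^*/|\mathbf X^*|)\in\cdot\ \big|\ |\mathbf X^*|>t\big)\ \xrightarrow{w}\ \mathbb P\big((Y,\boldsymbol\Theta)\in\cdot\big),\qquad t\to\infty .
$$
Here $|\cdot|$ is the $\ell^1$-norm, the spectral vector $\boldsymbol\Theta$ lies in the simplex $\mathbb S^{d-1}_+$, and $Y$ is independent of $\boldsymbol\Theta$ with $\mathbb P(Y>y)=1/y$ for $y\geq1$ (Resnick, 1987).

Meyer and Wintenberger (2021, 2024) describe a regularly varying tail through $\mathbf Z=\pi(Y\boldsymbol\Theta)$, where $\pi$ is the Euclidean projection onto the simplex. They work with unstandardized data, whereas we apply their construction to $\mathbf X^*$. Let $C_\beta$ be the set of points of the simplex with support $\beta$, and put $p^*(\beta)=\mathbb P(\mathbf Z\in C_\beta)$. The sets $\beta$ with $p^*(\beta)>0$ are the *extremal clusters*. We write $K$ for the size of the support of $\mathbf Z$. Their method, like those of Goix et al. (2017) and Simpson et al. (2020), is motivated by the expectation that small clusters reduce the dimension of the problem.

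When $d$ is much larger than $n$, this expectation meets a basic obstacle. A sample does not locate the quantiles of an unknown margin beyond the level $1/n$. Even at that level, an observation has on average $d/n$ extreme coordinates, so many clusters are superimposed in it. For instance, the usual rank estimator of the extremal coefficient $\theta=d\,\mathbb E[\max_j\Theta_j]$ never exceeds $n$, whereas $\theta\ge d/s$ when $K\le s$.

We show that this obstacle can be overcome up to a precise limit. Put
$$
D_q=d^{(q-2)/(q-1)},\qquad\text{so that}\qquad D_2=1,\quad D_3=d^{1/2},\quad D_4=d^{2/3},\ \dots
$$
Our model, stated in Assumption 1, requires $K\le s$ and a second-order condition on the cumulants of the exceedances. The results are the following.

1. **The effective dimension is $D_s$.** In this model, any given cluster probability or Lipschitz moment of $\boldsymbol\Theta$ can be estimated when $n/D_s\to\infty$. Otherwise neither $\theta/d$ nor $\mathbb P(K=1)$ can be estimated uniformly consistently (Theorem 1).
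2. **Information is lost one order at a time.** When $D_q\ll n\ll D_{q+1}$, the minimax risk for a symmetric moment $\mathbb E[f(\boldsymbol\Theta)]$ converges to the distance from $f$ to the sums of homogeneous functions of $q$ coordinates (Theorem 2). For the cluster size, exactly the first $q-1$ moments remain accessible.
3. **The polynomial gain is due to sparsity.** Over all max-stable copulas, $\theta/d$ can be estimated if $n\le d=o(n\log^2n)$. If $d\gg n\log^4n$, no estimator is asymptotically better than a constant in the minimax sense (Theorem 3).

Earlier guarantees are of two kinds. General bounds for rank estimators, such as those of Goix et al. (2015) and Clémençon et al. (2023), are not informative for $d\gg n$. Results which allow $d\gg n$ concern low-dimensional margins (Bücher et al., 2026), or models identified by pairs of variables, such as Hüsler–Reiss graphs (Engelke et al., 2021) and factor models with pure variables (Boulin and Bücher, 2025). Within sparse regular variation, Butsch and Fasen-Hartmann (2026) let $d$ grow while the extremal clusters stay in a fixed block of coordinates. We put no condition on the number, the overlaps or the minimal mass of the clusters, nor on the shape of the spectral measure on each face.

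The closest ideas come from decompounding, the recovery of a jump law from compound Poisson observations (Buchmann and Grübel, 2003). Ehm et al. (2007) and Staude et al. (2010) infer the size of groups of synchronous neurons from pooled counts, the latter through cumulants. Duval (2014) shows that decompounding becomes impossible when the intensity grows too fast. Our lower bounds use the duality between moment matching and best approximation, as in Lepski et al. (1999). The main new step is a total variation bound for the whole $n\times d$ array of ranks of a max-stable sample, whose rows and columns are all dependent (Proposition 3).

**Outline of the paper.** Section 2 relates cluster probabilities to joint tail probabilities and introduces the model. Section 3 states the main results. Section 4 describes the estimator and the choice of its level. Section 5 constructs tails that ranks cannot distinguish. All proofs are in the Supplementary Material.

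## 2 Preliminaries

### 2.1 Notation

We write $[d]=\{1,\dots,d\}$, $\mathbf x_T=(x_j)_{j\in T}$ and $\max_\emptyset=0$. The vector $\mathbf e(\beta)$ is the indicator of $\beta$, and products of vectors are componentwise. "Homogeneous" means homogeneous of degree one. A function $f$ on a simplex is extended by $f(\mathbf x)=|\mathbf x|f(\mathbf x/|\mathbf x|)$ and $f(\mathbf 0)=0$. Joint cumulants are denoted by $\kappa$. The value of the constant $C$ may change from line to line.

The tail measure $\mu$ of $\mathbf X^*$ is $d$ times the image of $y^{-2}\mathrm dy\otimes\mathbb P(\boldsymbol\Theta\in\cdot)$ under $(y,\mathbf x)\mapsto y\mathbf x$. It satisfies $\mu(x_j\ge1/t)=t$. For $\mathbf j\in[d]^m$ and $\mathbf w\in(0,\infty)^m$, the tail copula is
$$
R_{\mathbf j}(\mathbf w)=\mu\big(x_{j_l}\ge1/w_l\text{ for all }l\le m\big)=d\,\mathbb E\Big[\min_{l\le m}w_l\Theta_{j_l}\Big].
$$

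### 2.2 Cluster probabilities

For a function $g$ on the non-empty subsets of $[d]$ we put $\Phi_g=\sum_\beta g(\beta)p^*(\beta)$. If $g$ is an indicator, $\Phi_g$ is the probability of a family of clusters.

**Proposition 1.** *For every non-empty $\beta$,*
$$
p^*(\beta)=|\beta|\ \mathbb E\Big[\big(\min_{j\in\beta}\Theta_j-\max_{j\notin\beta}\Theta_j\big)_+\Big].
$$
*Consequently,*
$$
\Phi_g=\sum_{T\ne\emptyset}a_g(T)\,\mathbb E\Big[\min_{j\in T}\Theta_j\Big],\qquad a_g(T)=\sum_{\emptyset\ne\beta\subset T}(-1)^{|T|-|\beta|}\,|\beta|\,g(\beta).\tag{2.1}
$$

The numbers $d\,p^*(\beta)/|\beta|$ are therefore the weights attached to the extremal coefficients by Schlather and Tawn (2002). In particular, $\theta/d=\mathbb E[1/K]$.

### 2.3 The model

We fix an integer $s\ge3$ and constants $L>0$ and $\rho\in(0,1]$.

**Assumption 1.**

(i) Almost surely $K\le s$. Equivalently, $\boldsymbol\Theta$ has at most $s$ positive coordinates.

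(ii) For all $m\le2s$ and all thresholds $0<t_{j,l}\le t_j$, with $j\le d$ and $l\le m$,
$$
\sum_{\mathbf j\in[d]^m}\Big|\kappa\big(\mathbb 1\{E_{j_l}\le t_{j_l,l}\},\ l\le m\big)-R_{\mathbf j}(t_{j_1,1},\dots,t_{j_m,m})\Big|\le L\sum_{j=1}^dt_j^{1+\rho}e^{Lt_j}.
$$

For fixed $d$, condition (ii) is the usual polynomial bound on the bias of joint exceedance probabilities. For growing $d$, it also limits the total dependence between exceedances that the tail measure does not account for.

**Lemma 1.** *There is $L_s<\infty$, depending only on $s$, such that (ii) holds for all $L\ge L_s$ and $\rho\in(0,1]$ whenever $\mathbf X^*$ is max-stable and satisfies* (i).

**Example 1** (Local dependence). Suppose that (i) holds and that $\mathbf X$ has a dependency graph of bounded degree. Suppose also that, uniformly over $\mathbf j\in[d]^m$ and $m\le2s$,
$$
\big|\mathbb P(E_{j_l}\le t_l,\ l\le m)-R_{\mathbf j}(\mathbf t)\big|\le C\max_lt_l^{1+\rho}.
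$$
Both terms in (ii) vanish unless the entries of $\mathbf j$ form a connected set, and each coordinate belongs to a bounded number of such tuples. Moreover, the cumulant differs from the joint probability by $O(\max_lt_l^2)$. Hence (ii) holds with $L$ free of $d$.

From now on $L\ge L_s$. We denote by $\mathcal P_{d,s}$ the set of laws on $\mathbb R^d$ with continuous margins which satisfy Assumption 1. For a functional $\Phi$ of the spectral measure, the minimax risk is
$$
\mathcal R(\Phi)=\inf_{\widehat\Phi}\ \sup_{\mathcal P_{d,s}}\ \mathbb E|\widehat\Phi-\Phi| .
$$
The infimum runs over all measurable functions of an iid sample $\mathbf X_1,\dots,\mathbf X_n$, whether or not they are based on ranks. In asymptotic statements $n\to\infty$, and $d\ge s$ may depend on $n$ in any way.

## 3 Asymptotic analysis of the minimax risk

### 3.1 The effective dimension

**Theorem 1.** *Consider the model $\mathcal P_{d,s}$.*

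1. *There is $C=C(s,L,\rho)$ such that, for all $n$, $d$ and $|g|\le1$,*
$$
\mathcal R(\Phi_g)\le C\Big(\sqrt{D_s/n}+n^{-\rho/(1+2\rho)}\Big).
$$
2. *The following statements are equivalent.*
   - (a) $n/D_s\to\infty$.
   - (b) $\sup_{|g|\le1}\mathcal R(\Phi_g)\to0$.
   - (c) $\sup_f\mathcal R(\mathbb E[f(\boldsymbol\Theta)])\to0$, *where $f:\mathbb S^{d-1}_+\to[-1,1]$ runs over the $1$-Lipschitz functions.*
   - (d) $\mathcal R(\mathbb P(K=1))\to0$.
   - (e) $\mathcal R(\theta/d)\to0$.

For clusters of at most three variables, the critical sample size is thus $\sqrt d$. For every fixed $s$ it is sublinear in $d$.

**Remark 1.** If the margins are known, the same method estimates $\Phi_g$ with error at most $Cn^{-\rho/(1+2\rho)}$ in every dimension (see Section A.3). The term $\sqrt{D_s/n}$ is a cost of standardizing the margins.

### 3.2 Beyond the effective dimension

We now describe what can still be learned when $n$ is smaller than $D_s$. Let $f$ be a symmetric continuous function on $\mathbb S^{s-1}_+$, and let $f(\boldsymbol\Theta)$ be its value at the $s$ largest coordinates of $\boldsymbol\Theta$. The choice $f(\mathbf x)=\max_lx_l$ gives $\theta/d$. The choice $f(\mathbf x)=(\sum_lx_l^{1/\alpha})^\alpha$ gives, up to the factor $d$, the tail constant of the aggregate loss $\sum_j(X_j^*)^{1/\alpha}$.

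Let $\mathcal V_q$ be the space of functions on $\mathbb S^{s-1}_+$ of the form $\sum_{T\subset[s],\,|T|\le q}\varphi_T(\mathbf x_T)$, with each $\varphi_T$ continuous and homogeneous. We put
$$
e_q(f)=\inf_{v\in\mathcal V_q}\|f-v\|_\infty .
$$

**Theorem 2.** *Consider the model $\mathcal P_{d,s}$. Let $f$ be symmetric and continuous, let $2\le q\le s$, and write $\mathcal R=\mathcal R(\mathbb E[f(\boldsymbol\Theta)])$.*

1. *If $D_q=o(n)$, then $\limsup\mathcal R\le e_q(f)$.*
2. *If $q<s$ and $n=o(D_{q+1})$, then $\liminf\mathcal R\ge e_q(f)$.*
3. *If $q<s$, $n=O(D_{q+1})$ and $e_q(f)>0$, then $\liminf\mathcal R>0$.*

*In particular, $\mathcal R\to e_q(f)$ when $D_q=o(n)$ and $n=o(D_{q+1})$.*

The lower bounds in Theorems 1 and 2 use only max-stable copulas. Both theorems therefore also hold for that submodel.

For the cluster size the limit is explicit. Let $x_{(1)}\ge\dots\ge x_{(s)}$ be the ordered coordinates of $\mathbf x$, and set $x_{(s+1)}=0$. For $g:[s]\to\mathbb R$, Proposition 1 gives $\mathbb E[g(K)]=\mathbb E[f_g(\boldsymbol\Theta)]$, where
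$$
f_g(\mathbf x)=\sum_{m=1}^sg(m)\,m\,(x_{(m)}-x_{(m+1)}).
$$

**Corollary 1.** *For every $g:[s]\to\mathbb R$ and $2\le q\le s$,*
$$
e_q(f_g)=\min_{\deg P\le q-1}\ \max_{1\le m\le s}|g(m)-P(m)|,
$$
*where $P$ runs over polynomials. In the model $\mathcal P_{d,s}$ and for an integer $1\le b\le s-1$, we have $\mathcal R(\mathbb E[K^b])\to0$ if and only if $n/d^{(b-1)/b}\to\infty$.*

The mean cluster size can thus be estimated in every dimension. The second moment requires $d=o(n^2)$. If $s\ge4$, the third requires $d=o(n^{3/2})$, and so on.

**Example 2.** Let $s=3$. The minimax risks for $\theta/d$ and for $\mathbb P(K=1)$ tend to $0$ if $d/n^2\to0$. They tend to $1/12$ and $1/4$ respectively if $d/n^2\to\infty$.

### 3.3 Tails without sparsity

Let $\mathcal R_\infty$ be the minimax risk over all laws with continuous margins and a max-stable copula, with no bound on $K$.

**Theorem 3.**

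1. *If $n\le d=o(n\log^2n)$, then $\mathcal R_\infty(\theta/d)\to0$, and $\mathcal R_\infty(\mathbb P(K=m))\to0$ for each fixed $m$.*
2. *If $d/(n\log^4n)\to\infty$, then $\mathcal R_\infty(\theta/d)\to1/2$ and $\mathcal R_\infty(\mathbb P(K=1))\to1/2$.*

## 4 Methodology

### 4.1 Removing coincidences

By (2.1), cluster probabilities are combinations of quantities of the form
$$
\Psi(a,\mathbf w)=\frac1d\sum_{\mathbf j\in[d]^m}a(\mathbf j)R_{\mathbf j}(\mathbf w),\qquad m\le s,\quad \mathbf w\in\{1,2,\dots\}^m,\quad|a|\le1.
$$
Section A.4 shows that the other moments of $\boldsymbol\Theta$ can be approximated by such combinations. For $m=1$ the value of $\Psi$ is known, so let $m\ge2$.

When $d\gg n$, almost all joint exceedances are coincidences between different clusters. Joint cumulants remove their contribution. We estimate the cumulants without bias by the roots-of-unity formula of Good (1975).

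**Algorithm 1.** The input is the sample, an array $a$, weights $\mathbf w$ and a level $k$.

1. Put $n_1=\lfloor n/2\rfloor$ and $\tau=k/n_1$. For $i>n_1$, let $I_{i,j,l}$ indicate that $X_{ij}$ exceeds the $(kw_l)$-th largest of $X_{1j},\dots,X_{n_1j}$.
2. Form $\lfloor(n-n_1)/m\rfloor$ disjoint groups of $m$ indices $i>n_1$. Let $\omega$ be a primitive $m$-th root of unity. For each group $\{i_1,\dots,i_m\}$, compute
$$
W_{j,l}=\sum_{b=1}^m\omega^bI_{i_b,j,l},\qquad U=\frac1m\sum_{\mathbf j\in[d]^m}a(\mathbf j)\prod_{l=1}^mW_{j_l,l}.
$$
3. Return $\widehat\Psi$, the average of $\operatorname{Re}U/(d\tau)$ over the groups.

The algorithm uses only ranks. For functions of the cluster size, $U$ is a multiple of an elementary symmetric polynomial, and the total cost is $O(nd)$ for fixed $s$.

### 4.2 Level selection

**Proposition 2.** *Under Assumption 1 there are $C$ and $n_0$, depending only on $(s,L,\rho,\mathbf w)$, such that for $n\ge n_0$ and $1\le k\le n^{2/3}$,*
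$$
\mathbb E|\widehat\Psi-\Psi(a,\mathbf w)|\le C\bigg(\frac1{\sqrt k}+\Big(\frac kn\Big)^\rho+\frac1{\sqrt n}\Big(\frac{dk}n\Big)^{(m-2)/2}\bigg).
$$

The first two terms form the classical trade-off. The third is the noise created by superimposed clusters, and for $m\ge3$ it increases with $k$. Balancing it against the first term for $m=s$ gives $k=n/D_s$. In high dimension the level is therefore dictated by $d$ and $s$. The choice $k=\lfloor\min(n/D_s,\sqrt n)\rfloor$ requires no knowledge of $\rho$ or $L$, and it is consistent whenever $n/D_s\to\infty$.

## 5 Tails that ranks cannot distinguish

Fix $\varepsilon\in(0,1/2]$ and an exchangeable random vector $\boldsymbol\xi$ in $\mathbb S^{s-1}_+$. We spread $\boldsymbol\xi$ over $d$ coordinates as follows. Let $\nu$ be the image of $s\,y^{-2}\mathrm dy\otimes\mathbb P(\boldsymbol\xi\in\cdot)$ under
$$
(y,\mathbf x)\mapsto\mathbf r=\big(1/(yx_l)\big)_{l\le s}\in(0,\infty]^s .
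$$
Then
$$
\nu(r_l\le w_l,\ l\in T)=s\,\mathbb E\Big[\min_{l\in T}w_l\xi_l\Big].\tag{5.1}
$$
In particular, each margin of $\nu$ is Lebesgue measure on $(0,\infty)$.

Let $c=(1-\varepsilon)/(1-\varepsilon/2)$. The *shocks* are the points $\mathbf r$ of a Poisson process with intensity $(cd/s)\nu$. Each shock independently receives a uniform tuple $(j_1,\dots,j_s)$ of distinct coordinates and a vector $\mathbf V$ of iid uniform variables on $[1-\varepsilon,1]$. It *arrives* at coordinate $j_l$ at time $r_l/V_l$. Let $S_1,\dots,S_d$ be iid exponential variables with rate $\varepsilon$, independent of the shocks. We define $E_j$ as the minimum of $S_j$ and the first arrival time at $j$.

The arrivals at $j$ form a Poisson process of rate $1-\varepsilon$, so $E_j$ is standard exponential. The vector $(1/E_j)_{j\le d}$ is max-stable and satisfies $K\le s$. Its law $Q_{\boldsymbol\xi}$ is absolutely continuous, because given the points $\mathbf r$ and their tuples, the $E_j$ are independent and have densities. Its tail measure gives, for symmetric $f$,
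$$
\mathbb E[f(\boldsymbol\Theta)]=\varepsilon f(1,0,\dots,0)+c\,\mathbb E[f(\boldsymbol\xi\mathbf V)].\tag{5.2}
$$

We say that $\boldsymbol\xi^0$ and $\boldsymbol\xi^1$ *agree up to order $q$* if they give the same value to (5.1) for all $\mathbf w$ and all $|T|\le q$. For $u\in[0,1]$, let $\boldsymbol\xi^u$ be their mixture with weight $u$ on $\boldsymbol\xi^1$.

**Proposition 3.** *Let $2\le q<s$, $s^3\le d$ and $n\ge2$. Suppose that $\boldsymbol\xi^0$ and $\boldsymbol\xi^1$ agree up to order $q$. The total variation distance between the laws of the ranks of $n$ observations from $Q_{\boldsymbol\xi^0}$ and from $Q_{\boldsymbol\xi^u}$ is at most*
$$
4d^{-1/3}+u\sum_{m=q+1}^s(C_\varepsilon s)^m\Big(\frac n{D_m}\Big)^{(m-1)/2},
$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

The proof gives the same bound when all the standardized values are revealed, except for the size of the largest observation in each coordinate.

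## 6 Conclusion

Under Assumption 1 and with unknown margins, clusters of size at most $s$ reduce the dimension of the inference problem to $d^{(s-2)/(s-1)}$, and no further. Smaller samples still reveal the interactions of low order, and Theorem 2 gives the exact loss for symmetric moments.

These results concern one functional at a time, and they do not identify individual clusters. The lower bounds use tails which spread their mass over many clusters, so a bound on the number of clusters may allow smaller samples. We do not claim that the rate in the first part of Theorem 1 is optimal, only the resulting condition for consistency. The gap between $\log^2n$ and $\log^4n$ in Theorem 3 remains open.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 1

For $|\mathbf x|>1$, Meyer and Wintenberger (2021) show that $\pi(\mathbf x)\in C_\beta$ if and only if
$$
\sum_{j\in\beta}\big(x_j-\min_{i\in\beta}x_i\big)<1\le\sum_{j\in\beta}\big(x_j-\max_{i\notin\beta}x_i\big).
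$$
Put $\Delta_\beta(\mathbf x)=(\min_{j\in\beta}x_j-\max_{j\notin\beta}x_j)_+$. For $\mathbf x=Y\boldsymbol\Theta$, the condition says that $1/Y$ lies in a subinterval of $[0,1]$ of length $|\beta|\Delta_\beta(\boldsymbol\Theta)$. Since $1/Y$ is uniform and independent of $\boldsymbol\Theta$, the first formula follows.

Next, $\Delta_\beta(\mathbf x)$ is the length of the set of $t>0$ for which $\{j:x_j>t\}=\beta$. Hence $\min_{j\in T}x_j=\sum_{\beta\supset T}\Delta_\beta(\mathbf x)$ and $\max_jx_j=\sum_\beta\Delta_\beta(\mathbf x)$. Möbius inversion gives $|\beta|g(\beta)=\sum_{\emptyset\ne T\subset\beta}a_g(T)$, so that
$$
\sum_\beta|\beta|\,g(\beta)\,\Delta_\beta(\mathbf x)=\sum_{T\neq\emptyset}a_g(T)\min_{j\in T}x_j.\tag{A.1}
$$
Taking expectations proves (2.1) and $\theta/d=\mathbb E[1/K]$. ∎

### A.2 Proof of Lemma 1

Since $t^{1-\rho}\le e^t$, it suffices to treat $\rho=1$. The case $m=1$ is the inequality $|1-e^{-t}-t|\le t^2$. For $m\ge2$ we use the classical Mayer expansion.

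Fix $\mathbf j\in[d]^m$, possibly with repeated entries. Put
$$
A_l=\{\mathbf x:x_{j_l}\ge1/t_{j_l,l}\},\qquad J_l=\mathbb 1\{E_{j_l}>t_{j_l,l}\},
$$
and, for non-empty $T\subset[m]$,
$$
\chi_T=\mu\Big(\bigcap_{l\in T}A_l\Big),\qquad z_T=\exp\big((-1)^{|T|}\chi_T\big)-1 .
$$
For $B\subset[m]$, max-stability and inclusion–exclusion give
$$
\mathbb E\prod_{l\in B}J_l=\exp\Big(-\mu\Big(\bigcup_{l\in B}A_l\Big)\Big)=\prod_{l\in B}e^{-\chi_{\{l\}}}\prod_{T\subset B,\ |T|\ge2}(1+z_T).
$$
Expand the last product as a sum over hypergraphs on $B$, and group the terms by their connected components. Comparison with the moment–cumulant formula yields
$$
\kappa(1-J_1,\dots,1-J_m)=(-1)^m\prod_{l\le m}e^{-\chi_{\{l\}}}\sum_H\prod_{T\in H}z_T,\tag{A.2}
$$
where $H$ runs over the connected hypergraphs on $[m]$ whose edges have size at least two.

Fix a position $l_0$ and its index $j_{l_0}=j$, and write $t=t_j$. We sum over the tuples which satisfy $t_{j_l}\le t$ for all $l$. Every tuple is of this form for some $(l_0,j)$. By (i), $\mu$-almost every point has at most $s$ positive coordinates. Therefore, if at least one index in $T$ is held fixed, the sum of $\chi_T$ over any set of the other indices in $T$ is at most $s^mt$. Also $|z_T|\le\chi_Te^t$.

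The hypergraph with the single edge $[m]$ contributes $\chi_{[m]}(1+O(te^{Ct}))$ to (A.2), and $\chi_{[m]}$ is the tail copula in (ii). The resulting errors sum to at most $Ct^2e^{Ct}$.

Every other $H$ has at least two edges. Order them so that the first contains $l_0$ and each later edge meets an earlier one. Then sum out the indices which are new in each edge, starting from the last edge. This bounds the total contribution of $H$ by $(s^mte^t)^{|H|}\le Ct^2e^{Ct}$. Summing over $H$, $l_0$ and $j$ finishes the proof. ∎

### A.3 Proof of Proposition 2

*1. The thresholds.* Let $t_{j,l}$ be the $(kw_l)$-th smallest of $E_{1j},\dots,E_{n_1j}$, and let $t_j=\max_lt_{j,l}$. Almost surely $I_{i,j,l}=\mathbb 1\{E_{ij}\le t_{j,l}\}$. By Rényi's representation, $t_{j,l}$ is a sum of $kw_l$ independent exponential variables with rates $n_1,n_1-1,\dots$. For $n\ge n_0$ all these rates exceed $n_1/2$. Hence, for fixed $b,b'>0$ and $n_0$ large enough,
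$$
\mathbb E|t_{j,l}-\tau w_l|\le C\tau(k^{-1/2}+\tau),\qquad\mathbb E\big[t_j^be^{b't_j}\big]\le C\tau^b.\tag{A.3}
$$
We write $\mathbb E_1$ for the conditional expectation given the first $n_1$ observations, and put $\lambda=d\tau$.

*2. The bias.* Cumulants are multilinear and additive over independent rows. Thus the conditional joint cumulant of $v$ variables $W_{j,l}$ and $v'$ conjugates $\overline W_{j,l}$ equals $\sum_{b=1}^m\omega^{b(v-v')}$ times the cumulant of the corresponding indicators in one row. This factor is $m$ if $m$ divides $v-v'$, and $0$ otherwise. In the moment–cumulant formula for $\prod_lW_{j_l,l}$, only the partition with one block survives. Therefore
$$
\mathbb E_1U=\sum_{\mathbf j}a(\mathbf j)\,\kappa\big(\mathbb 1\{E_{j_l}\le t_{j_l,l}\},\ l\le m\big),
$$
with the thresholds held fixed. Changing the thresholds one position at a time and using (i), we get
$$
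\sum_{\mathbf j}\big|R_{\mathbf j}(t_{j_1,1},\dots,t_{j_m,m})-R_{\mathbf j}(\tau\mathbf w)\big|\le s^{m-1}\sum_{j,l}|t_{j,l}-\tau w_l| .
$$
Together with (ii), (A.3) and the homogeneity of $R_{\mathbf j}$, this gives
$$
\mathbb E\big|\mathbb E_1U/\lambda-\Psi(a,\mathbf w)\big|\le C(k^{-1/2}+\tau^\rho).
$$

*3. The variance.* Put $\Lambda=\sum_jt_je^{(L+1)t_j}$. By (i), the tail copulas of any order $v\le2s$ sum to at most $s^{v-1}\sum_jt_j$. By (ii), the absolute values of the cumulants of order $v$ then sum to at most $C\Lambda$.

Expand $\mathbb E_1|U|^2$ over the partitions of the $m$ factors $W$ and the $m$ factors $\overline W$. A block with only one type of factor contributes zero unless it has size $m$. The only contributing partition with such a block is the one that gives $|\mathbb E_1U|^2$. In every other contributing partition each block contains both types, so there are at most $m$ blocks. After bounding $|a|$ by $1$, the sum over the indices factorizes over the blocks. Hence
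$$
\mathbb E_1|U-\mathbb E_1U|^2\le C(\Lambda+\Lambda^m).
$$
Jensen's inequality and (A.3) give $\mathbb E\Lambda^b\le C\lambda^b$ for $b\in\{1,m\}$. The groups are conditionally independent and their number is of order $n$. It follows that
$$
\mathbb E\big|\widehat\Psi-\mathbb E_1U/\lambda\big|^2\le C(\lambda^{-1}+\lambda^{m-2})/n .
$$
Since $n\lambda\ge k$, the proposition follows. ∎

For Remark 1, take the deterministic thresholds $t_{j,l}=\tau=\min(1/d,n^{-1/(1+2\rho)})$. Then $\lambda\le1$, and the same computation bounds the error by $C(\tau^\rho+(n\lambda)^{-1/2})\le Cn^{-\rho/(1+2\rho)}$.

### A.4 General moments of the spectral measure

Let $f$ be continuous and homogeneous on the vectors of $\mathbb R^d_+$ with at most $s$ positive coordinates. For $1\le|T|\le s$, its *component* on $T$ is
$$
f_T(\mathbf x_T)=\sum_{B\subset T}(-1)^{|T|-|B|}f\big(\mathbf x\,\mathbf e(B)\big).
$$
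We have $f(\mathbf x)=\sum_Tf_T(\mathbf x_T)$. Each $f_T$ belongs to the space $\mathcal C_{|T|}$ of continuous homogeneous functions on $\mathbb R^{|T|}_+$ which vanish as soon as one coordinate does. We equip this space with the supremum norm on the simplex.

**Lemma 2.** *Let $2\le q\le s$. Consider functions $f$ whose components vanish for $|T|>q$ and belong, for $|T|\le q$, to fixed compact subsets of $\mathcal C_{|T|}$. If $D_q=o(n)$, then $\mathcal R(\mathbb E[f(\boldsymbol\Theta)])\to0$ uniformly over these $f$.*

*Proof.* The functions $\min_lw_lx_l$ with positive integer weights span a dense subspace of $\mathcal C_m$. Indeed, let $\gamma$ be a finite signed measure on the open simplex which annihilates them. By homogeneity and continuity, it annihilates them for all positive real weights. The images of $y^{-2}\mathrm dy\otimes\gamma^\pm$ in $(0,\infty)^m$ then agree on all upper orthants, so $\gamma=0$.

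Fix $\eta>0$. By compactness, each $f_T$ is within $\eta$ of a linear combination of such minima, with weights in a fixed finite set and uniformly bounded coefficients. Both $f_T$ and its approximation vanish at $\boldsymbol\Theta_T$ unless $T$ is contained in the support of $\boldsymbol\Theta$. Thus $\mathbb E[f(\boldsymbol\Theta)]$ is within $2^s\eta$ of a combination of a bounded number of terms $\Psi(a,\mathbf w)$ with $m\le q$, with bounded coefficients.

Apply Proposition 2 with $k=\lfloor\min(n/D_q,\sqrt n)\rfloor$. For $2\le m\le q$ and $k\le n/D_q$, we have
$$
(dk/n)^{m-2}\le(d/D_q)^{q-2}=D_q.\tag{A.4}
$$
All the estimation errors therefore tend to zero. Finally let $\eta\to0$. ∎

### A.5 Proof of Proposition 3

In this proof $C$ depends only on $\varepsilon$. We call the observations rows and the coordinates columns. Row $i$ has its own shocks and its own variables $S_{ij}$.

*1. Truncation.* Put $r_0=n^{-1}d^{-2/3}$, and replace every $r_l$ by $\max(r_l,r_0)$. This moves only arrival times in $[0,2r_0]$, and they stay in that interval. The ranks are unchanged unless, in some column, two of the arrival times and variables $S_{ij}$ lie in $[0,2r_0]$. In a given column their number is dominated by a Poisson variable of mean $2nr_0$. The bad event thus has probability at most $d(2nr_0)^2/2=2d^{-1/3}$ under each law. This accounts for the term $4d^{-1/3}$.

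We also replace $r_l$ by $\infty$ when $r_l>r_\infty$, and discard the shocks without arrivals. The ranks are unchanged if all $S_{ij}\le r_\infty$. Our bounds will not depend on $r_\infty$, so we can let $r_\infty\to\infty$ at the end.

We keep the notation $\nu^u$ for the modified measures, which are finite. For $|T|\le q$, the margins of $\nu^0$ and $\nu^1$ on $(0,\infty)^T$ agree by (5.1), and the modifications preserve this. Each one-dimensional margin on $(0,\infty)$ is at most
$$
\bar\nu(\mathrm dr)=r_0\,\delta_{r_0}(\mathrm dr)+\mathbb 1\{r>r_0\}\,\mathrm dr .
$$

*2. Differentiation.* Let $\phi$ be a function of the ranks with values in $[0,1]$. We use the perturbation formula for Poisson processes (Last and Penrose, 2017, Chapter 19). If the intensity is $(1-u)\Gamma_0+u\Gamma_1$, with $\Gamma_0$ and $\Gamma_1$ finite, it states that
$$
\frac{\mathrm d}{\mathrm du}\mathbb E_u\phi=\int\mathbb E_u\big[\phi(\text{configuration with }z\text{ added})-\phi\big]\,(\Gamma_1-\Gamma_0)(\mathrm dz).
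$$

Adding a shock to row $i$ has the same effect as replacing $S_{ij_l}$ by $\min(S_{ij_l},r_l/V_l)$ for every $l$. Let $\zeta_r$ be the density of $r/V$. It is supported in $[r,2r]$ and bounded by $1/(\varepsilon r)$. The law of $\min(S,r/V)$ has density $1+h_r$ with respect to the law of $S$, where
$$
h_r(t)=\zeta_r(t)/\varepsilon-\mathbb P(r/V\le t),\qquad h_\infty=0 .
$$
This function satisfies
$$
\mathbb E\,h_r(S)=0,\qquad\mathbb E\,h_r(S)^2\le\frac1{\varepsilon^2r}+e^{-\varepsilon r}\le\frac2{\varepsilon^2r}.\tag{A.5}
$$
Expanding $\prod_l(1+h_{r_l}(S_{ij_l}))-1$ and averaging over the tuple of the shock gives
$$
\frac{\mathrm d}{\mathrm du}\mathbb E_u\phi=\frac{cd}s\sum_{\emptyset\ne T\subset[s]}\int\mathbb E_u\big[\phi\ \Xi(\mathbf r_T)\big]\,(\nu^1-\nu^0)(\mathrm d\mathbf r),\tag{A.6}
$$
where
$$
\Xi(r_1,\dots,r_m)=\frac{(d-m)!}{d!}\sum_{i=1}^n\ \sum_{j_1,\dots,j_m\text{ distinct}}\ \prod_{l=1}^mh_{r_l}(S_{ij_l}).
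$$
The terms with $|T|\le q$ vanish, because the corresponding margins agree. It remains to bound the terms with $m=|T|\ge q+1\ge3$.

*3. Hiding the record of each column.* The bound (A.5) is too large for $r\ll1/n$. We improve it by using that $\phi$ does not depend on the size of the smallest $E_{ij}$ in a column.

Let $\mathcal G$ be the $\sigma$-field generated by all shocks, with their tuples and vectors $\mathbf V$. Let $A_j$ be the first arrival time in column $j$ over all rows, and put
$$
a_{ij}=\min\Big(A_j,\ \min_{i'\ne i}S_{i'j}\Big).
$$
We call $S_{ij}$ *hidden* if $S_{ij}<a_{ij}$. Each column has at most one hidden variable. Let $\mathcal F$ be generated by $\mathcal G$, the positions of the hidden variables, and the values of all other $S_{ij}$. A hidden variable is the smallest entry of its column, so $\phi$ is $\mathcal F$-measurable.

Put $H_{ij}(r)=\mathbb E[h_r(S_{ij})\mid\mathcal F]$. This equals $h_r(S_{ij})$ if $S_{ij}$ is not hidden. Otherwise it equals $\mathbb E[h_r(S)\mid S<a]$ at $a=a_{ij}$. Given $\mathcal G$, the columns are independent, and the information added by $\mathcal F$ is defined column by column. Hence $\widetilde\Xi=\mathbb E[\Xi\mid\mathcal F]$ is obtained from $\Xi$ by replacing each $h_r(S_{ij})$ with $H_{ij}(r)$. Moreover $|\mathbb E_u[\phi\,\Xi]|\le\mathbb E_u|\widetilde\Xi|$.

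The variables $H_{ij}(r)$ are centered given $\mathcal G$. For $i\ne i'$, at most one of $S_{ij}$ and $S_{i'j}$ is hidden, so
$$
H_{ij}(r)H_{i'j}(r)=\mathbb E\big[h_r(S_{ij})h_r(S_{i'j})\mid\mathcal F\big].
$$
This product is therefore also centered given $\mathcal G$. Consequently, for each permutation $\sigma$ of $[m]$, the products $\prod_lH_{ij_l}(r_{\sigma(l)})$, indexed by $i$ and $j_1<\dots<j_m$, are orthogonal given $\mathcal G$.

Put $y_j(r)=\mathbb E[H_{ij}(r)^2\mid\mathcal G]$, which does not depend on $i$, and $\bar y(r)=d^{-1}\sum_jy_j(r)$. We apply Jensen's inequality to the average over $\sigma$ and then use orthogonality. This gives
$$
\mathbb E[\widetilde\Xi^2\mid\mathcal G]\le n\binom dm^{-2}\frac{d^m}{m!}\prod_{l=1}^m\bar y(r_l)\le n\Big(\frac{em}d\Big)^m\prod_{l=1}^m\bar y(r_l).
$$
By the inequality of arithmetic and geometric means,
$$
\mathbb E_u|\widetilde\Xi|\le\sqrt n\,\Big(\frac{em}d\Big)^{m/2}\,\frac1m\sum_{l=1}^m\mathbb E_u\,\bar y(r_l)^{m/2}.\tag{A.7}
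$$

*4. The moments of $\bar y$.* We claim that, for $m\ge3$,
$$
\int\mathbb E_u\,\bar y(r)^{m/2}\,\bar\nu(\mathrm dr)\le(Cm)^{m/2}\,n^{m/2-1}.\tag{A.8}
$$
By (A.5) we have $\bar y(r)\le C/r$, which settles the integral over $r>1/n$.

Let $r_0\le r\le1/n$, and put
$$
\ell=\int_0^{1/n}\frac{\mathrm dt}{\max(r,t)}=1+\log\frac1{nr}.
$$
Condition on $\mathcal G$ and on $a_{ij}=a$. If $a\le2r$, then (A.5) bounds the second moment of $H_{ij}(r)$ by $C/\max(r,a)$. If $a>2r$, then $h_r=-1$ on $[a,\infty)$. Since $H_{ij}(r)$ is centered, it then equals $\mathbb 1\{S_{ij}<a\}/\mathbb P(S<a)-1$, whose second moment is $1/(e^{\varepsilon a}-1)\le1/(\varepsilon a)$.

The density of $\min_{i'\ne i}S_{i'j}$ is at most $n$. Thus
$$
y_j(r)\le C\,\mathbb E\Big[\frac1{\max(r,a_{ij})}\ \Big|\ \mathcal G\Big]\le C\Big(n\ell+\frac1{\max(r,A_j)}\Big).
$$
An arrival never occurs before its parameter $r_l$. Hence $\bar y(r)\le Cn(\ell+G)$, where
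$$
G=\frac1{nd}\sum_{\text{shocks of all rows}}\ \sum_{l\le s}\frac{\mathbb 1\{r_l\le1/n\}}{\max(r,r_l)} .
$$
This is a Poisson sum with mean at most $\ell$. Each shock contributes at most $s/(ndr_0)=sd^{-1/3}\le1$. It follows that $\mathbb E_ue^G\le e^{2\ell}$, so that $\mathbb P_u(G>2\ell+x)\le e^{-x}$. Therefore
$$
\mathbb E_u\,\bar y(r)^{m/2}\le\big(Cn(\ell+m)\big)^{m/2}.
$$
The right-hand side decreases in $r$, so its $\bar\nu$-integral over $[r_0,1/n]$ is at most its Lebesgue integral over $(0,1/n]$. The substitution $r=e^{-x}/n$ gives (A.8).

*5. Conclusion.* There are at most $(es/m)^m$ sets $T$ of size $m$. We bound $|\nu^1-\nu^0|$ by $\nu^0+\nu^1$ and combine (A.6), (A.7) and (A.8):
$$
\Big|\frac{\mathrm d}{\mathrm du}\mathbb E_u\phi\Big|\le\sum_{m=q+1}^s(Cs)^m\,n^{(m-1)/2}d^{1-m/2}=\sum_{m=q+1}^s(Cs)^m\Big(\frac n{D_m}\Big)^{(m-1)/2}.
$$
Integrating over $[0,u]$ and taking the supremum over $\phi$ proves the proposition. ∎

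### A.6 From ranks to arbitrary estimators

The following reduction is a standard use of Ramsey's theorem; compare Moran et al. (1985).

**Lemma 3.** *Consider two absolutely continuous copulas on which $\Phi$ takes the values $\Phi_0$ and $\Phi_1$. Suppose that the laws of the ranks of $n$ observations are within $\delta$ in total variation. Then the supremum of the risk of any estimator, over these two copulas and all continuous margins, is at least $(1-\delta)|\Phi_1-\Phi_0|/2$.*

*Proof.* Project the estimator onto the interval between $\Phi_0$ and $\Phi_1$, and write it as $\Phi_0+\phi\,(\Phi_1-\Phi_0)$ with $0\le\phi\le1$. The two risks sum to $|\Phi_1-\Phi_0|(1-\mathbb E^{1}\phi+\mathbb E^{0}\phi)$, where $\mathbb E^b$ refers to copula $b$.

Fix $\eta>0$ and divide $[0,1]^d$ into $N^d$ equal cubes. Choose $N\ge dn^2/\eta$ so large that each copula is within $\eta/n$, in total variation, of the law obtained by averaging its density on each cube. For an integer matrix $\mathbf z$, put $\bar\phi(\mathbf z)=\mathbb E\,\phi(\mathbf z+\mathbf U)$, where $\mathbf U$ is uniform on $[0,1]^{n\times d}$.

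The product Ramsey theorem (Graham et al., 1990, Section 5.1) concerns finite colourings of the $d$-tuples of $n$-element subsets of $\mathbb N$. It provides sets $B_1,\dots,B_d$ of size $N$ such that all tuples of $n$-element subsets of $B_1,\dots,B_d$ have the same colour. We colour a tuple by the values of $\bar\phi$, rounded to precision $\eta$, on its $(n!)^d$ arrangements into a matrix. Then $\bar\phi$ is within $\eta$ of a $[0,1]$-valued function $\phi'$ of the ranks, on all matrices whose $j$-th column has distinct entries in $B_j$ for every $j$.

Take the $j$-th margin to be uniform on $B_j+[0,1]$. Under the averaged copulas, the sample has the form $\mathbf z+\mathbf U$ with $\mathbf U$ independent of $\mathbf z$. The law of $\mathbf z$ is unaffected by the averaging, and ties within its columns have probability at most $\eta$. Hence $|\mathbb E^b\phi-\mathbb E^b\phi'|\le3\eta$, and so $\mathbb E^1\phi-\mathbb E^0\phi\le\delta+6\eta$. Let $\eta\to0$. ∎

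### A.7 Proof of Theorem 2

*Part 1.* Choose $v\in\mathcal V_q$ with $\|f-v\|_\infty\le e_q(f)+\eta$. Averaging over permutations, we may take $v$ symmetric. Its component on $T$ then depends only on $|T|$. It vanishes for $|T|>q$, since a mixed difference in more than $q$ variables annihilates every function of at most $q$ variables. By Lemma 2, $\mathbb E[v(\boldsymbol\Theta)]$ can be estimated with vanishing risk. It differs from $\mathbb E[f(\boldsymbol\Theta)]$ by at most $e_q(f)+\eta$.

*Parts 2 and 3.* We may assume that $e_q(f)>0$. By the Hahn–Banach theorem there is a signed measure $\gamma$ of total variation norm at most one which annihilates $\mathcal V_q$ and satisfies $\int f\,\mathrm d\gamma=e_q(f)$. Averaging over permutations, we may take $\gamma$ exchangeable.

The space $\mathcal V_q$ contains the constant function $\sum_lx_l$. Hence $\gamma^+$ and $\gamma^-$ have the same mass, which is at most $1/2$. Let $\boldsymbol\xi^1$ and $\boldsymbol\xi^0$ follow their normalizations. They agree up to order $q$, and
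$$
\mathbb E f(\boldsymbol\xi^1)-\mathbb E f(\boldsymbol\xi^0)\ge2e_q(f).
$$
By (5.2), the values of $\mathbb E[f(\boldsymbol\Theta)]$ under $Q_{\boldsymbol\xi^u}$ and $Q_{\boldsymbol\xi^0}$ differ by $u\,b_\varepsilon$, where $b_\varepsilon$ does not depend on $(n,d)$. By continuity of $f$, $\liminf_{\varepsilon\to0}b_\varepsilon\ge2e_q(f)$. By Lemma 1, these copulas give laws in $\mathcal P_{d,s}$ for any continuous margins.

In both parts $d\to\infty$, so Proposition 3 applies for large $n$. Recall that $D_m$ increases with $m$.

If $n=o(D_{q+1})$, the bound of Proposition 3 tends to zero with $u=1$. Lemma 3 gives $\liminf\mathcal R\ge b_\varepsilon/2$, and we let $\varepsilon\to0$.

If $n=O(D_{q+1})$, fix $\varepsilon$ with $b_\varepsilon>0$. For a small enough fixed $u>0$, the bound is eventually below $1/2$. Lemma 3 then gives $\liminf\mathcal R\ge u\,b_\varepsilon/4>0$. ∎

### A.8 Proof of Corollary 1

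The weights $m(x_{(m)}-x_{(m+1)})$ are non-negative and sum to one. Hence $\|f_g-f_P\|_\infty\le\max_m|g(m)-P(m)|$. By (A.1), $f_P=\sum_Ta_P(T)\min_{l\in T}x_l$, where $a_P(T)$ is the finite difference of order $|T|$ of $m\mapsto mP(m)$ at $0$. If $\deg P\le q-1$, this vanishes for $|T|>q$, so $f_P\in\mathcal V_q$. This proves one inequality.

Conversely, let $v\in\mathcal V_q$ be symmetric, and let $\mathbf x^m=\mathbf e([m])/m$. Summing the components of $v$ gives
$$
v(\mathbf x^m)=\frac1m\sum_{l=1}^q\binom ml\,v_{[l]}(1,\dots,1),
$$
which is a polynomial in $m$ of degree at most $q-1$. Since $f_g(\mathbf x^m)=g(m)$, the other inequality follows.

For $g(m)=m^b$ with $b\le s-1$, we obtain $e_{b+1}(f_g)=0$, and $e_b(f_g)>0$ if $b\ge2$. Parts 1 and 3 of Theorem 2 give the last claim, because $D_{b+1}=d^{(b-1)/b}$. For $b=1$ the condition always holds. ∎

### A.9 Proof of Theorem 1

*Part 1.* We may assume that $n\ge\max(n_0,D_s)$, since otherwise the estimator $0$ suffices. In (2.1) only the sets with $|T|\le s$ contribute, and $|a_g(T)|\le s2^s$. Apply Proposition 2 to each size $m\in\{2,\dots,s\}$, with $\mathbf w=(1,\dots,1)$ and
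$$
k=\big\lfloor\min\big(n/D_s,\ n^{2\rho/(1+2\rho)}\big)\big\rfloor .
$$
The bound follows from (A.4) with $q=s$.

*Part 2.* By Part 1, (a) implies (b). If $f$ is as in (c), its homogeneous extension is $3$-Lipschitz, so its components are $3\cdot2^s$-Lipschitz. By the Arzelà–Ascoli theorem and Lemma 2 with $q=s$, (a) implies (c). Clearly (b) implies (d), and (c) implies (e).

Suppose that (a) fails, so that $n=O(D_s)$ along a subsequence. On $[s]$, the signed measures which annihilate the polynomials of degree at most $s-2$ are the multiples of the finite difference of order $s-1$. By Corollary 1 and duality,
$$
e_{s-1}(f_g)=2^{1-s}\,\bigg|\sum_{m=1}^s(-1)^m\binom{s-1}{m-1}g(m)\bigg| .
$$
This equals $2^{1-s}$ for $g(m)=\mathbb 1\{m=1\}$, and $2^{1-s}/s$ for $g(m)=1/m$. By Part 3 of Theorem 2, both (d) and (e) fail. For $s=3$ these values also give Example 2. ∎

### A.10 Proof of Theorem 3

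*Part 1.* We estimate a generating function near $z=1$ and continue it analytically. A similar use of complex analysis appears in Polyanskiy et al. (2017).

Take $k=\lceil(n\log^2n/d)^{1/2}\rceil$, and define $t_j$, $\tau$ and $\lambda$ as in Section A.3 with unit weights. Then $k\to\infty$ and $1\le\lambda=o(\log^2n)$. By (A.3) and Markov's inequality, with probability tending to one,
$$
\sum_j|t_j-\tau|\le k^{-1/4}\lambda\qquad\text{and}\qquad\sum_jt_j^2\le n^{-1/2}.
$$
We condition on such thresholds.

For $i>n_1$, let $N_i$ be the number of $j$ with $E_{ij}\le t_j$. Represent $\mathbf X_i^*$ as the componentwise maximum of a Poisson process with intensity $\mu$. Let $N(\mathbf x)$ be the number of $j$ with $x_j\ge1/t_j$. Then $N_i$ equals the sum of $N(\mathbf x)$ over the points of the process, unless two points exceed the same threshold. This has probability at most $\sum_jt_j^2$. The sum has generating function $e^{\psi}$, where
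$$
\psi(z)=\int\big(z^{N(\mathbf x)}-1\big)\,\mu(\mathrm d\mathbf x).
$$
If all $t_j$ were equal to $\tau$, Proposition 1 would give $\psi(z)=\lambda\,\mathbb E[(z^K-1)/K]$. Since $|z^a-z^b|\le2|a-b|$ for $|z|\le1$ and integers $a,b\geq0$, we get
$$
\sup_{|z|\le1}\Big|\frac{\psi(z)}\lambda-\mathbb E\Big[\frac{z^K-1}K\Big]\Big|\le2k^{-1/4}.\tag{A.9}
$$

The $N_i$ have mean at most $2\lambda$. Treating separately the values below and above $n^{1/3}$, we see that the expected $\ell^1$-distance between their empirical law and their true law is $O(\lambda n^{-1/3})$. With probability tending to one, their empirical generating function $\widehat G$ is thus within $n^{-1/4}$ of $e^\psi$ on the unit disc.

The function $\psi$ belongs to the compact set of polynomials $\sum_{m=1}^db_m(z^m-1)$ with $b_m\ge0$ and $\sum_mmb_m\le2\lambda$. Let $\widehat\psi$ minimize $\sup_{|z|\le1}|\widehat G-e^{\widehat\psi}|$ over this set. Then $|e^{\widehat\psi}-e^\psi|\le2n^{-1/4}$ on the disc.

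Put $\delta=\min(1,\log n/(16\lambda))$. On the arc of the unit circle where $|\arg z|\le\delta$, we have $|\psi|\le(\log n)/8$, and hence $|e^{\widehat\psi-\psi}-1|\le2n^{-1/8}$. The function $\widehat\psi-\psi$ is continuous and vanishes at $z=1$. For large $n$ it is therefore bounded by $4n^{-1/8}$ on the arc. It is bounded by $8\lambda$ on the whole disc.

Now $\log|\widehat\psi-\psi|$ is subharmonic, and the harmonic measure of the arc is at least $\delta/10$ at every point with $|z|\le1/2$. Consequently,
$$
\sup_{|z|\le1/2}\frac{|\widehat\psi(z)-\psi(z)|}{8\lambda}\le\exp\Big(-\frac{\delta\log n}{80}\Big)\longrightarrow0,
$$
because $\lambda=o(\log^2n)$. By (A.9) and Cauchy's formula, the coefficients of order $0$ and $m$ of $\widehat\psi/\lambda$ are uniformly consistent for $-\theta/d$ and $\mathbb P(K=m)/m$. Clipping the resulting estimators to $[0,1]$ gives the convergence of the risks.

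*Part 2.* Fix $\varepsilon\in(0,1/2]$, and put
$$
M=\lceil1/\varepsilon\rceil,\qquad b=\lceil\log n\rceil,\qquad s=1+\lceil4Mb^2/\varepsilon\rceil .
$$
We follow the argument of Ehlich and Zeller (1964). Let $P$ be a polynomial of degree at most $b$ with $|P|\le1$ on $[s]$, and let $B$ be the maximum of $|P|$ on the interval $[1,s]$. Markov's inequality for polynomials gives $|P'|\le2b^2B/(s-1)$ on this interval. Hence $B\le1+b^2B/(s-1)$, so $B\le2$, and $|P(1)-P(M)|\le\varepsilon$.

By the Hahn–Banach theorem, there is a signed measure $\gamma$ on $[s]$, of norm at most $\varepsilon$, such that $P(1)-P(M)=\int P\,\mathrm d\gamma$ for all $P$ of degree at most $b$. The measures $\delta_1+\gamma^-$ and $\delta_M+\gamma^+$ thus have the same moments of orders $0,\dots,b$. Let $M_0$ and $M_1$ follow their normalizations. Then $\mathbb P(M_0=1)\ge1-\varepsilon$ and $\mathbb P(M_1=M)\ge1-\varepsilon$.

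For $i\in\{0,1\}$, let $\boldsymbol\xi^i=\mathbf e(\beta)/M_i$, where $\beta$ is a uniform subset of $[s]$ of size $M_i$. For $|T|=m$,
$$
\mathbb E\Big[\min_{l\in T}w_l\xi^i_l\Big]=\Big(\min_{l\in T}w_l\Big)\binom sm^{-1}\,\mathbb E\Big[\frac1{M_i}\binom{M_i}m\Big].
$$
The last expectation is that of a polynomial in $M_i$ of degree $m-1$. Hence $\boldsymbol\xi^0$ and $\boldsymbol\xi^1$ agree up to order $b+1$.

We have $s^3\le d$ for large $n$, and $s\sqrt{n/d}\to0$ by assumption. For large $n$, Proposition 3 therefore bounds the distance between the laws of the ranks by
$$
4d^{-1/3}+\sqrt n\,(C_\varepsilon s)^2\sum_{m\ge b+2}\big(C_\varepsilon s\sqrt{n/d}\big)^{m-2}\le4d^{-1/3}+2\sqrt n\,(C_\varepsilon s)^2e^{-b}\longrightarrow0 .
$$

Finally, apply (5.2) to $f(\mathbf x)=m(x_{(m)}-x_{(m+1)})$. It shows that $\mathbb P(K=m)\ge(1-\varepsilon)^2\,\mathbb P(M_i=m)$ under $Q_{\boldsymbol\xi^i}$. Thus $K=1$ under the first law and $K=M$ under the second, each with probability at least $1-3\varepsilon$. Both $\mathbb P(K=1)$ and $\theta/d=\mathbb E[1/K]$ then differ by at least $1-7\varepsilon$ between the two laws.

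Lemma 3 gives $\liminf\mathcal R_\infty\ge(1-7\varepsilon)/2$ for both functionals, and $\varepsilon$ is arbitrary. The constant estimator $1/2$ gives the matching upper bound. ∎
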